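\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\I}{\,\mathbb{I}}
\newcommand{\Nor}{\mathsf{N}}
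\newcommand{\Var}{\operatorname{Var}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Phib}{\overline\Phi}

\title{The Normal Tail Under Minimax Tilting:\\
Strong Efficiency via a Single Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botev's minimax tilting estimator of a multivariate normal tail probability
has bounded relative error, and outside a degenerate case its relative error
vanishes. The original proof solves a nonlinear saddle-point system
asymptotically and then appeals to the tail expansion of Hashorva and
H\"usler. We give a one-page proof that needs neither step. It rests on one
factorization of the truncated normal density: normalizing the factors bounds
the likelihood ratio, and integrating their product gives the tail
probability. The same factorization yields a rate of convergence, covers every
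ordering of the variables, and corrects a condition for the efficiency of the
untilted estimator.
\end{abstract}

\section{Introduction}

A century has passed since \citet{mills} tabulated the ratio of the normal
tail area $\Phib(\gamma)$ to the ordinate $\phi(\gamma)$. The two best known
facts about this ratio can both be read from the identity
\[
\Phib(\gamma)=e^{-\gamma^2/2}\int_0^\infty \phi(z)\,e^{-\gamma z}\di z,
\qquad \gamma>0 .
\]
Replacing $\phi(z)$ by $\phi(0)$ shows that the ratio is at most $1/\gamma$,
and substituting $v=\gamma z$ shows that this bound is asymptotically exact.

In this article we apply the same two operations to the $d$-dimensional tail
probability
\begin{equation}\label{tail}
\ell=\ell(\gamma)=\Pm(\boldsymbol\xi\ge\gamma\bl),\qquad
\boldsymbol\xi\sim\Nor(\bzero,\Sigma),\qquad \gamma\uparrow\infty,
\end{equation}
where $\Sigma$ is positive definite, $\bl$ has at least one positive entry,
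and inequalities between vectors hold componentwise.

The standard Monte Carlo method for such probabilities is the separation of
variables (SOV) estimator of \citet{genz}; see also \citet{genzbretz}.
\citet{botev} added an exponential tilt, chosen to minimize the largest value
of the likelihood ratio. Related schemes treat the Student law
\citep{botevlecuyer} and sums of log-normals \citep{bsm}, and the normal
version is used for large Gaussian process models \citep{cao,zhang}. Its main
theoretical guarantee is Theorem~4.1 of \citet{botev}:\footnote{We follow the
statements and numbering of the arXiv version of that paper.} the relative
error stays bounded as $\gamma\uparrow\infty$, and it tends to zero unless a
certain quadratic program is degenerate.

The only proof of this theorem known to us is the original one. It writes down
the optimality equations of the minimax problem, checks an asymptotic solution
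by means of Mills' ratio, and takes the value at that solution as the
asymptotic value at the true saddle point. This is done separately in the
degenerate and nondegenerate cases. The result is then compared with the
expansion of $\ell(\gamma)$ due to \citet{hh}, which is quoted without proof.

Our goal is to prove the whole theorem without locating the saddle point and
without quoting any tail expansion. The minimax tilt has a smaller worst case
than any other tilt, so it suffices to exhibit one good tilt. We write the
truncated density as a constant times $d$ factors, each resembling the
integrand in the first display. Once normalized, these factors are exactly the
conditional densities of a tilted proposal. The likelihood ratio is therefore
a product of one-dimensional integrals, each of which is bounded in one line.

Several ingredients are borrowed. The quadratic program and the variance bound
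\eqref{var} are from \citet{botev}, and our comparison tilt is the leading term
of his asymptotic solution. Writing a weight as a product of normalizing
constants is routine in sequential importance sampling \citep{klw}. The
rescaling by which we evaluate $\ell(\gamma)$ is the classical route to the
multivariate Mills ratio \citep{savage,hh}, a quantity that \citet{steck}
wrote as an expectation and bounded by Jensen's inequality. Asymptotic
approximations of this kind have also been used to design other estimators, by
\citet{bmc} for the normal tail and by \citet{li} and \citet{wang} for events
with smooth boundary. What we add is the exact factorization \eqref{factor} of
the target into the conditionals of the tilted proposal, which bounds the
likelihood ratio at every point and for every $\gamma$.

\section{Background on Sequential Truncation}

Let $\Sigma=LL^\top$, where $L$ is lower triangular with diagonal entries
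$\sigma_1,\ldots,\sigma_d>0$, and let $\phi$ denote the standard normal density
in any dimension. Then
\[
\ell=\int_{\sC}\phi(\bx)\di\bx,\qquad \sC=\{\bx: L\bx\ge\gamma\bl\}.
\]
The $k$-th constraint of $\sC$ reads $x_k\ge\tilde l_k$, where
\[
\tilde l_k=x_k-(L\bx-\gamma\bl)_k/\sigma_k
\]
is an affine function of $x_1,\ldots,x_{k-1}$ alone. Given a tilt
$\bmu\in\mathbb{R}^d$, draw $X_1,\ldots,X_d$ in turn from the conditional
densities
\begin{equation}\label{proposal}
g_k(\bx;\mu_k)=\frac{\phi(x_k-\mu_k)\I\{x_k\ge\tilde l_k\}}
{\Phib(\tilde l_k-\mu_k)} .
\end{equation}
The joint density $g(\bx;\bmu)=\prod_k g_k(\bx;\mu_k)$ is positive exactly on
$\sC$. Hence the likelihood ratio
\[
\widehat\ell=e^{\psi(\bX;\bmu)},\qquad
\psi(\bx;\bmu)=\ln\frac{\phi(\bx)}{g(\bx;\bmu)}
=\frac{\|\bmu\|^2}{2}-\bx^\top\bmu+\sum_k\ln\Phib(\tilde l_k-\mu_k),
\]
is an unbiased estimator of $\ell$. The choice $\bmu=\bzero$ gives the SOV
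estimator $\mathring\ell=\prod_k\Phib(\tilde l_k)$.

An estimator has \emph{bounded relative error} if
$\limsup_{\gamma\uparrow\infty}\Var(\widehat\ell)/\ell^2$ is finite, and
\emph{vanishing relative error} (VRE) if this limit is zero.

\section{The Minimax Parameter}

Let $c(\bmu)=\sup_{\bx\in\sC}e^{\psi(\bx;\bmu)}$ be the worst case of the
likelihood ratio. Since $\widehat\ell^{\,2}\le c(\bmu)\,\widehat\ell$, we have
\begin{equation}\label{var}
\frac{\Var_{\bmu}(\widehat\ell)}{\ell^2}\le\frac{c(\bmu)}{\ell}-1 .
\end{equation}
In addition, accept-reject sampling from the truncated density
$f(\bx)=\phi(\bx)\I\{\bx\in\sC\}/\ell$ with proposal $g(\cdot\,;\bmu)$ accepts
with probability $\ell/c(\bmu)$.

The \emph{minimax estimator} uses a tilt $\bmu^*$ that solves
$\inf_{\bmu}\sup_{\bx\in\sC}\psi(\bx;\bmu)$, that is,
\begin{equation}\label{minimax}
c(\bmu^*)\le c(\bmu)\qquad\text{for all }\bmu\in\mathbb{R}^d .
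\end{equation}
This defining inequality is the only property of $\bmu^*$ that we use. The
next lemma, which is part of Lemma~3.1 of \citet{botev}, serves only to confirm
that such a tilt exists and is the one computed in practice. All proofs,
including a short one for the lemma, are in the appendix.

\begin{lemma}[Minimax Parameter]\label{lem}
The function $c$ attains its infimum. If $(\bx^*,\bmu^*)$ maximizes $\psi$
subject to $\partial\psi/\partial\bmu=\bzero$ and $\bx\in\sC$, then $\bmu^*$
satisfies \eqref{minimax}.
\end{lemma}

\section{Efficiency Properties of Minimax Tilting}

Let $\ba$ minimize $\frac12\|\bx\|^2$ subject to $L\bx\ge\bl$. The
Karush-Kuhn-Tucker conditions provide a multiplier $\blam$ and a slack $\br$
such that
\begin{equation}\label{kkt}
\ba=L^\top\blam,\qquad \blam\ge\bzero,\qquad \br=L\ba-\bl\ge\bzero,\qquad
\lambda_kr_k=0\ \text{ for all }k .
\end{equation}
Replacing $\bl$ by $\gamma\bl$ multiplies all three vectors by $\gamma$, so
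$\gamma\ba$ is the point of $\sC$ nearest the origin. Since $\bl$ has a
positive entry, $\ba$ and $\blam$ are nonzero.

As in \citet{botev}, suppose that the variables have been ordered, before $L$
is computed, so that the $d_1$ positive multipliers precede the $d_2=d-d_1$
zero multipliers. (Our $\Sigma$ and $\bl$ are thus his $P\Sigma P^\top$ and
$\mathbf{p}$.) Partition all vectors accordingly, and write
\[
L=\begin{pmatrix}L_{11}&O\\ L_{21}&L_{22}\end{pmatrix}.
\]
With $\blam_1>\bzero$ and $\blam_2=\bzero$, conditions \eqref{kkt} give
$\br_1=\bzero$, $\ba_1=L_{11}^{-1}\bl_1$, $\ba_2=\bzero$, and
\[
\br_2=\bq:=L_{21}L_{11}^{-1}\bl_1-\bl_2\ge\bzero .
\]

\begin{theorem}[Strong Efficiency]\label{main}
Under this ordering, let $\sJ=\{j:q_j=0\}$ and
\[
B=e^{-\gamma^2\|\ba\|^2/2}\prod_{k:\,\lambda_k>0}
\frac{\phi(0)}{\gamma\lambda_k\sigma_k},
\qquad
\varrho=\Pm(Y_j>0\text{ for all }j\in\sJ),
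\]
where $\bY\sim\Nor(\bzero,L_{22}L_{22}^\top)$, and $\varrho=1$ if
$\sJ=\emptyset$. Then $c(\bmu^*)\le B$ for every $\gamma>0$, and
$\ell/B\to\varrho>0$ as $\gamma\uparrow\infty$. Consequently,
\[
\limsup_{\gamma\uparrow\infty}\frac{\Var_{\bmu^*}(\widehat\ell)}{\ell^2}
\le\frac1\varrho-1 .
\]
The minimax estimator therefore has vanishing relative error if
$\sJ=\emptyset$, and bounded relative error if $\sJ\ne\emptyset$.
\end{theorem}

The last sentence is Theorem~4.1 of \citet{botev}, which assumes
$\bl>\bzero$. As we do not need that assumption, the VRE assertion of his
Theorem~4.2 becomes the special case $d_2=0$. In that case our calculation also
gives the exact limit for the SOV estimator.

\begin{theorem}[Comparison with Separation of Variables]\label{sov}
Let $\bl=\Sigma\bl^*$ with $\bl^*>\bzero$, and put
$\theta_k=(L^\top\bl^*)_k/(\sigma_kl_k^*)$. Then the minimax estimator has
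vanishing relative error, whereas
\[
\lim_{\gamma\uparrow\infty}\frac{\Var_{\bzero}(\mathring\ell)}{\ell^2}=
\begin{cases}
\prod_k[\theta_k(2-\theta_k)]^{-1}-1,&\text{if }0<\theta_k<2\text{ for all }k,\\
\infty,&\text{otherwise.}
\end{cases}
\]
In all cases $\Var_{\bzero}(\mathring\ell)/\ell^2\le\exp(\bigO(\gamma^2))$.
\end{theorem}

Theorem~4.2 of \citet{botev} asserts that the SOV estimator has bounded
relative error as soon as $L^\top\bl^*>\bzero$, that is, when all $\theta_k$
are positive. The examples in Section~\ref{examples} show that the condition
$\theta_k<2$ must be added. The correction strengthens the case for tilting.

We end this section with two consequences of the proof of Theorem~\ref{main}.
The first contains Corollary~4.1 of \citet{botev} and supplies a rate.

\begin{corollary}[Simulation in the Tail]\label{sim}
Whenever the minimax estimator has VRE, the total variation distance between
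$f$ and $g(\cdot\,;\bmu^*)$ tends to zero. If $\sJ=\emptyset$ in
Theorem~\ref{main}, then this distance, the rejection probability
$1-\ell/c(\bmu^*)$, and $\Var_{\bmu^*}(\widehat\ell)/\ell^2$ are all
$\bigO(\gamma^{-2})$.
\end{corollary}

The second matters because in practice the variables are ordered by a
heuristic \citep{genzbretz}, which need not place the positive multipliers
first.

\begin{corollary}[Arbitrary Ordering]\label{order}
The minimax estimator has bounded relative error under every ordering of the
variables, even one that depends on $\gamma$.
\end{corollary}

\section{Examples}\label{examples}

In both examples $\bl=\Sigma\bl^*$ with $\bl^*>\bzero$. Jensen's inequality
applied to formula \eqref{ratio} of the appendix, together with \eqref{var},
then gives for every $\gamma>0$
\begin{equation}\label{jensen}
\frac{\Var_{\bmu^*}(\widehat\ell)}{\ell^2}\le
\exp\left(\frac{\Em[\bV^\top\Sigma^{-1}\bV]}{2\gamma^2}\right)-1,
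\end{equation}
where the $V_k$ are independent exponential variables with rates $l_k^*$.

\paragraph{Example I.}
Take $L=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and
$\bl^*=(1,1)^\top$. Then $L^\top\bl^*=(3,1)^\top$ is positive, but
$\theta_1=3$, so the relative error of the SOV estimator diverges. For the
minimax estimator, the bound \eqref{jensen} equals $e^{4/\gamma^2}-1$.

\paragraph{Example II.}
Take $\Sigma=\frac12I+\frac12\bone\bone^\top$ and $\bl=\bone$, so that
$\bl^*=\frac{2}{d+1}\bone$ and $\theta_1=(d+1)/2$. Although all correlations
are positive, the relative error of the SOV estimator diverges for every
$d\ge3$. The bound \eqref{jensen} equals $\exp(d(d+1)^2/(4\gamma^2))-1$.

\section*{Concluding Remarks}

Strong efficiency of minimax tilting follows from comparison with one explicit
tilt, given in \eqref{tilt} below. All the bounds proved here for $\bmu^*$ hold
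for that tilt as well, so a single quadratic program is enough to obtain them
for all $\gamma$. The asymptotic results concern fixed $d$, and we do not claim
that the constant $1/\varrho-1$ is sharp when $\sJ\ne\emptyset$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem}}

Completing the square gives
\[
e^{\psi(\bx;\bmu)}=\prod_k\int_{\tilde l_k}^\infty e^{\mu_k(t-x_k)}\phi(t)\di t .
\]
At an interior point $\bx$ of $\sC$ we have $x_k>\tilde l_k$, so the $k$-th
factor is a positive continuous function of $\mu_k$ that tends to infinity with
$|\mu_k|$. Thus $c(\bmu)\to\infty$ as $\|\bmu\|\to\infty$. Being a supremum of
continuous functions, $c$ is lower semicontinuous, and so it attains its
infimum.

By the same formula, $\partial\psi/\partial\mu_k$ is the mean of $g_k$ minus
$x_k$, and the Hessian in $\bmu$ is the diagonal matrix of the variances of the
$g_k$. The constraint $\partial\psi/\partial\bmu=\bzero$ therefore forces
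$\bx^*$ to be interior, and locally determines $\bmu$ as a smooth function of
$\bx$. Maximality and the chain rule give $\partial\psi/\partial\bx=\bzero$ at
$(\bx^*,\bmu^*)$. Now $\psi$ is convex in $\bmu$, and it is concave in $\bx$
because $\ln\Phib$ is concave. Hence
$c(\bmu^*)=e^{\psi(\bx^*;\bmu^*)}\le e^{\psi(\bx^*;\bmu)}\le c(\bmu)$ for all
$\bmu$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

Put $\bz=\bx-\gamma\ba$ and $\by=L\bz$. By \eqref{kkt}, we have
$\ba^\top\bz=\blam^\top\by$ and $L\bx-\gamma\bl=\by+\gamma\br$. Expanding
$\|\gamma\ba+\bz\|^2$ therefore gives
\begin{equation}\label{factor}
\phi(\bx)\I\{\bx\in\sC\}=e^{-\gamma^2\|\ba\|^2/2}\prod_{k=1}^d h_k,
\qquad
h_k=\phi(z_k)\,e^{-\gamma\lambda_ky_k}\I\{y_k\ge-\gamma r_k\}.
\end{equation}

\paragraph{Normalizing the factors.}
Hold $x_1,\ldots,x_{k-1}$ fixed. Then $y_k=\sigma_kz_k+\text{const}$, so as a
function of $x_k$ the factor $h_k$ is proportional to
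$\phi(z_k+\gamma\lambda_k\sigma_k)\I\{x_k\ge\tilde l_k\}$. This is the
numerator of \eqref{proposal} for the tilt
\begin{equation}\label{tilt}
\mu_k^\circ=\gamma(a_k-\lambda_k\sigma_k).
\end{equation}
Hence $g_k(\bx;\mu_k^\circ)=h_k/\!\int h_k\di x_k$, and dividing
\eqref{factor} by $g(\bx;\bmu^\circ)$ leaves
\[
e^{\psi(\bx;\bmu^\circ)}=e^{-\gamma^2\|\ba\|^2/2}\prod_{k=1}^d\int h_k\di x_k,
\qquad \bx\in\sC .
\]
If $\lambda_k=0$, then $h_k\le\phi(z_k)$ and the $k$-th integral is at most
one. If $\lambda_k>0$, then $r_k=0$ and
\[
\int h_k\di x_k\le\phi(0)\int_0^\infty e^{-\gamma\lambda_ky_k}
\frac{\mathrm{d}y_k}{\sigma_k}=\frac{\phi(0)}{\gamma\lambda_k\sigma_k}.
\]
Thus $c(\bmu^\circ)\le B$, and $c(\bmu^*)\le B$ by \eqref{minimax}.

\paragraph{Integrating the product.}
Integrate \eqref{factor} over $\bz$, keeping $\bz_2$ and substituting
$\bv=\gamma\by_1=\gamma L_{11}\bz_1$. The first $d_1$ factors become
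\[
\prod_{k\le d_1}h_k\di z_k=e^{-\|L_{11}^{-1}\bv\|^2/(2\gamma^2)}
\prod_{k\le d_1}\frac{\phi(0)}{\gamma\lambda_k\sigma_k}\;
\lambda_ke^{-\lambda_kv_k}\I\{v_k\ge0\}\di v_k ,
\]
and the product of the others is
$\phi(\bz_2)\I\{L_{21}\bz_1+L_{22}\bz_2\ge-\gamma\bq\}$. Let
$V_1,\ldots,V_{d_1}$ be exponential with rates $\lambda_1,\ldots,\lambda_{d_1}$,
independent of each other and of $\bY$, and put $\bW=L_{11}^{-1}\bV$. Then
\begin{equation}\label{ratio}
\frac{\ell}{B}=\Em\left[e^{-\|\bW\|^2/(2\gamma^2)}
\I\{\bY+\gamma^{-1}L_{21}\bW\ge-\gamma\bq\}\right],
\end{equation}
where the indicator is absent if $d_2=0$. The law of $(\bW,\bY)$ does not
depend on $\gamma$, and $\bY$ has an everywhere positive density. As
$\gamma\uparrow\infty$, each constraint with $q_j>0$ is eventually satisfied,
so the integrand tends almost surely to $\I\{Y_j>0\text{ for all }j\in\sJ\}$.
Bounded convergence gives $\ell/B\to\varrho>0$. Finally, by \eqref{var},
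\[
\frac{\Var_{\bmu^*}(\widehat\ell)}{\ell^2}\le\frac B\ell-1
\longrightarrow\frac1\varrho-1 .
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{sov}}

Since $(\bl^*)^\top\bl=(\bl^*)^\top\Sigma\bl^*>0$, the vector $\bl$ has a
positive entry. Conditions \eqref{kkt} hold with $\blam=\bl^*$ and
$\br=\bzero$. Thus $d_2=0$, and Theorem~\ref{main} gives VRE and $\ell/B\to1$,
where now $B=\prod_k\phi(\gamma a_k)/(\gamma\lambda_k\sigma_k)$.

The second moment of the SOV estimator is
$\int_{\sC}\phi(\bx)\prod_k\Phib(\tilde l_k)\di\bx$. The substitution that led
to \eqref{ratio} turns $\tilde l_k$ into $\gamma a_k+T_k/\gamma$, where
$T_k=W_k-V_k/\sigma_k$. Since
\[
\Phib(\gamma a_k+T_k/\gamma)=\frac{\phi(\gamma a_k)}{\gamma}
\int_{T_k}^\infty e^{-a_ku-u^2/(2\gamma^2)}\di u,
\]
we obtain
\[
\frac{\Em_{\bzero}\,\mathring\ell^{\,2}}{B^2}
=\Em\left[e^{-\|\bW\|^2/(2\gamma^2)}\prod_k\lambda_k\sigma_k
\int_{T_k}^\infty e^{-a_ku-u^2/(2\gamma^2)}\di u\right].
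\]
By monotone convergence, this tends to
$\Em\prod_k\lambda_k\sigma_k\int_{T_k}^\infty e^{-a_ku}\di u$. Recall that
$a_k=\theta_k\lambda_k\sigma_k$. If some $\theta_k\le0$, the limit is infinite.
Otherwise, $\ba^\top\bW=\blam^\top\bV$ gives
$\sum_ka_kT_k=\sum_k(1-\theta_k)\lambda_kV_k$, and the limit equals
\[
\prod_k\frac{\Em\,e^{(\theta_k-1)\lambda_kV_k}}{\theta_k}
=\prod_k\frac1{\theta_k}\int_0^\infty e^{-(2-\theta_k)t}\di t .
\]
This is $\prod_k[\theta_k(2-\theta_k)]^{-1}$ if all $\theta_k<2$, and infinite
otherwise. As $\ell/B\to1$, the stated limit follows. Lastly,
$\mathring\ell\le1$, so \eqref{var} bounds the relative variance by
$1/\ell=\exp(\bigO(\gamma^2))$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{sim}}

The total variation distance equals
$\frac12\Em_{\bmu^*}|\widehat\ell/\ell-1|$, which tends to zero under VRE by
the Cauchy-Schwarz inequality. Because $g(\cdot\,;\bmu^*)\ge f\,\ell/c(\bmu^*)$,
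the distance is also at most $1-\ell/c(\bmu^*)\le1-\ell/B$. In view of
\eqref{var}, it remains to show that $1-\ell/B=\bigO(\gamma^{-2})$ when
$\sJ=\emptyset$. From \eqref{ratio} and $1-e^{-t}\le t$,
\[
1-\frac\ell B\le\frac{\Em\|\bW\|^2}{2\gamma^2}
+\sum_{j=1}^{d_2}\Pm\big(Y_j+\gamma^{-1}(L_{21}\bW)_j<-\gamma q_j\big).
\]
Every $q_j$ is positive, so each term is $\bigO(\gamma^{-2})$ by Chebyshev's
inequality. \hfill$\Box$

\subsection{Proof of Corollary~\ref{order}}

The proof that $c(\bmu^*)\le B$ did not use the ordering. Conditions
\eqref{kkt} can be written as $\blam\ge\bzero$, $\Sigma\blam\ge\bl$ and
$\blam^\top(\Sigma\blam-\bl)=0$. Reordering the variables therefore permutes
$\blam$, and leaves $\|\ba\|^2=\blam^\top\Sigma\blam$ and $\ell$ unchanged. It
affects $B$ only through the $\sigma_k$, that is, by a factor independent of
$\gamma$. Hence $B/\ell$ has a finite limit for each of the finitely many
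orderings, and \eqref{var} completes the proof. \hfill$\Box$

\end{document}
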